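\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}
\newenvironment{pf}[1][Proof]{\par\medskip\noindent\textbf{#1.} }{\hfill\rule{2.3mm}{2.3mm}\par\medskip}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathfrak{C}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bn}{\mathbf{n}}
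\newcommand{\cov}{\operatorname{cov}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Higher-Order Smoothness and Optimality Conditions for Integrated Learning and Optimization with a Nonconvex Lower Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In integrated learning and optimization (ILO), a predictive model is trained to minimize the expected loss, or risk, of the decisions it induces. When the lower-level problem is nonconvex or has integer variables, these decisions jump. We study how many derivatives the risk has nevertheless. Roughly speaking, the context is called $k$-separating if it can move the relative costs of any $k+1$ decisions independently. We prove that the risk then lies in the Zygmund class of order $k$, so that it has $k-1$ continuous derivatives and the last one is Lipschitz up to a logarithm. This holds for every $k$ and every compact feasible set, with bounds that are uniform over all lower semicontinuous functions of the decision added to the lower-level cost. No convexity, constraint qualification or calmness is needed. Conversely, $k+1$ decisions that the context fails to separate can destroy the derivative of order $k-1$. For generic polynomial features of a $d_z$-dimensional decision, the number of context variables needed for order $k$ is $(k+1)(d_z+1)-1$. This count is exact if $k\le 13$, $d_z\le3$ or $d_z\ge k^3/2$, and is always correct up to an additive $k^3/2$. As consequences we obtain first-order and no-gap second-order optimality conditions, which we apply to portfolio and newsvendor models.
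\end{abstract}

\textbf{Keywords.} Integrated learning and optimization, stochastic bilevel program, nonconvex lower level, second-order optimality conditions, Zygmund class, $k$-regular maps

\section{Introduction}

We consider the integrated learning and optimization (ILO) problem
\begin{subequations}\label{eq:ILO}
\begin{eqnarray}
\min_{\theta\in\Theta} && V(\theta):=\E[v(\theta,X)]\\
\text{s.t.} && v(\theta,x)=\min\Big\{\ell(z,\theta,x):\ z\in\argmin_{z'\in\Z}\CC(z',\theta,x)\Big\}.
\end{eqnarray}
\end{subequations}
Here $X\in\R^{d_x}$ is an observed context and $\Z\subset\R^{d_z}$ is the set of feasible decisions. The lower-level cost $\CC(z,\theta,x)=\E_{f_\theta(x)}[c(z,Y)]$ is computed under a predicted distribution $f_\theta(x)$ of the uncertain data $Y$. The loss $\ell(z,\theta,x)=\E[L(z,x,Y,\theta)\mid X=x]$ is computed under the true distribution. We call $V$ the risk.

Tao and Xu \cite{TX} derive first-order necessary conditions for \eqref{eq:ILO} and propose them as a basis for gradient methods. They analyze one context at a time. For a convex lower level this requires a constraint qualification. For a nonconvex one it also requires a stochastic version of the partial calmness condition of Ye and Zhu \cite{YZ}, which, as they point out, is hard to verify. Any analysis of a single context needs strong assumptions, because $v(\cdot,x)$ can be an essentially arbitrary lower semicontinuous function even for smooth data \cite{BLPV}. However, optimality conditions and algorithms concern the average $V$. This raises the question of how many derivatives $V$ has, and which property of the model decides their number.

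Two situations are understood. In the first, a change of $\theta$ can be reproduced by a change of the random input, for all decisions at once. The derivatives then fall on the density. This is the mechanism behind perturbed optimizers for linear costs \cite{Berthet}, the analysis of perturbation gradient losses \cite{HG}, and Gaussian smoothing of the upper-level variable \cite{JLBHZ}. It is unavailable when $\theta$ changes the shape of the cost in a way that the context cannot imitate. In the second situation, the lower level has enough structure to be differentiated directly. A random linear term makes the averaged objective differentiable when the lower level is strongly convex with linearly independent active constraints \cite{KTZLH}. For finite $\Z$, derivatives are integrals over decision boundaries \cite{KP,MHK}. In semi-discrete optimal transport, such formulas give $C^1$ and $C^{1,\alpha}$ regularity of the cell masses for a fixed finite set under geometric conditions \cite{GKL,KMT}. We know of no result in the literature that gives higher derivatives for a general nonconvex lower level outside the first situation.

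We show that the context need only imitate the parameter on $k+1$ decisions at a time. Our results are the following.
\begin{itemize}
\item[(a)] We define what it means for the context to be $k$-separating (Definition \ref{def:sep}). The condition involves only the map $z\mapsto\nabla_x\CC(z,\theta,x)$, so it can be checked without solving the lower-level problem. It implies that $V$ belongs to the Zygmund class of order $k$, with bounds that do not change when constraints, integrality requirements or fixed charges are added to the lower level. Under an additional interpolation condition, $V$ is $C^{k-1,1}$ (Theorem \ref{thm:main}).

\item[(b)] The order is sharp. If the context enters linearly and $k+1$ decisions have affinely dependent context gradients, then $V$ can fail to be $C^{k-1}$ (Theorem \ref{thm:sharp}). For generic polynomial features we locate the threshold on $d_x$ at $(k+1)(d_z+1)-1$, exactly in a wide range and up to $k^3/2$ in general (Theorem \ref{thm:count}). In the exact range, each further derivative costs $d_z+1$ context variables.

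\item[(c)] We obtain first-order conditions for $k\ge2$ and no-gap second-order conditions for $k\ge3$, without calmness (Theorem \ref{thm:opt}). The gradient can be estimated from $M$ observations at the rate $M^{-(k-1)/(2k-1)}$ (Corollary \ref{cor:est}). We verify separation for a portfolio model with higher moments and for the newsvendor with a Gaussian mixture predictor.
\end{itemize}

The idea of the proof is as follows. Differentiating an integral over ties among $q$ decisions produces an integral over ties among $q+1$ decisions. The number of ties is not bounded, and tied decisions can be arbitrarily close to each other. We bound all these integrals by one Jacobian determinant, as in the theory of Hessian measures \cite{CH}. We then show that the identities connecting them form an elliptic system, so that one derivative is gained at each level. Ellipticity reduces to a short argument in exterior algebra. The gain of regularity by averaging is similar in spirit to velocity averaging in kinetic theory \cite{GLPS}.

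Section \ref{sec:sep} introduces separation, Section \ref{sec:main} proves the smoothness theorem, and Section \ref{sec:sharp} treats sharpness. Sections \ref{sec:opt} and \ref{sec:app} contain the optimality conditions and the applications.

\subsection{Notation}

We abbreviate $m=d_z$ and $n=d_x$, and $k\ge1$ is an integer. Smooth means $C^\infty$. The space of polynomials of degree at most $D$ on $\R^m$ is $\PP_D$, and $\delta_z$ is evaluation at $z$. We fix a closed ball $B\supset\Z$. The letter $c$ also denotes constants that may change from line to line.

Let $\psi_0$ be a smooth function on $\R^N$ equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$, and put $\psi(\xi)=\psi_0(\xi)-\psi_0(2\xi)$. Let $P_0$ and $P_j$, $j\ge1$, be the Fourier multipliers with symbols $\psi_0$ and $\psi(2^{-j}\cdot)$, and set
\[
\|u\|_s:=\sup_{j\ge0}2^{js}\|P_ju\|_\infty .
\]
Then $\|u\|_0\le c\|u\|_\infty$. For an integer $k\ge1$, the norm $\|u\|_k$ is equivalent to the Zygmund norm
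\[
\|u\|_{C^{k-1}}+\sup_{t,\ h\ne0}|h|^{-1}\big|D^{k-1}u(t+h)-2D^{k-1}u(t)+D^{k-1}u(t-h)\big| ,
\]
see \cite[Section 2.5.7]{Triebel}. If it is finite, $D^{k-1}u$ has modulus of continuity $O(|h|\log(1/|h|))$.

\section{Separation by the Context}\label{sec:sep}

The following assumption is in force throughout.

\begin{assumption}\label{ass}
The set $\Z$ is nonempty and compact, and
\[
\CC(z,\theta,x)=r(z)+C(z,\theta,x),
\]
where $r:\Z\to\R\cup\{+\infty\}$ is proper and lower semicontinuous. The functions $C$ and $\ell$ are smooth on $\R^m\times\Theta_0\times\R^n$ for an open set $\Theta_0\supset\Theta$. The context has a smooth density $\rho$ with compact support $\X$.
\end{assumption}

\subsection{Interpolation and alternating functions}

Let $\EE$ be the algebra of restrictions to $\Z$ of smooth functions on $\R^m$. For nodes $\bz=(z_1,\dots,z_q)$, not necessarily distinct, let $\J_\bz$ be the ideal of $\EE$ generated by the products $(z-z_1)_{i_1}\cdots(z-z_q)_{i_q}$ of coordinates. Kergin's interpolant \cite{Kergin,Micchelli} of a smooth function $f$ is
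\[
\Pi_\bz f(z)=\sum_{j=1}^q\int_{\Delta_j}D^{j-1}f(\sigma_1z_1+\dots+\sigma_jz_j)[z-z_1,\dots,z-z_{j-1}]\,d\sigma ,
\]
where $\Delta_j$ is the simplex of probability vectors in $\R^j$, with the uniform measure of mass $1/(j-1)!$. It belongs to $\PP_{q-1}$, its coefficients are smooth in $\bz$, and
\[
f(z)-\Pi_\bz f(z)=\int_{\Delta_{q+1}}D^qf(\sigma_1z_1+\dots+\sigma_qz_q+\sigma_{q+1}z)[z-z_1,\dots,z-z_q]\,d\sigma .
\]
In particular $\Pi_\bz f=f$ at the nodes, and
\begin{equation}\label{eq:kergin}
f-\Pi_\bz f\in\J_\bz,\qquad \PP_{q-1}+\J_\bz=\EE .
\end{equation}

For functions $f_1,\dots,f_q$ we write $[f_1,\dots,f_q](\bz):=\det(f_i(z_j))_{i,j\le q}$. The symbol $[\alpha]$ denotes such a determinant formed from $q$ distinct monomials of degree less than $q$, taken in a fixed order. There are finitely many of them. Ideals of alternating functions play a central role in Haiman's work on Hilbert schemes \cite{Haiman}. We need only two elementary facts about them.

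\begin{lemma}\label{lem:alt}
\begin{itemize}
\item[(i)] If $f_i(z,w)$ are smooth, then $[f_1(\cdot,w),\dots,f_q(\cdot,w)](\bz)=\sum_\alpha a_\alpha(\bz,w)[\alpha](\bz)$ with smooth $a_\alpha$.
\item[(ii)] If $G(\bz)$ is smooth and alternating in $z_1,\dots,z_q$, then $|G|\le c\|G\|_{C^{q^2}(B^q)}\sum_\alpha|[\alpha]|$ on $B^q$.
\end{itemize}
\end{lemma}

\begin{pf}
For (i), replace each $f_i$ by $\Pi_\bz f_i$ and expand the determinant. For (ii), fix $\bz\in B^q$ and apply $\Pi_\bz$ to $G$ in each of its $q$ arguments. The result is an alternating polynomial of degree less than $q$ in each argument, hence a combination of the $[\alpha]$. Its coefficients are at most $c\|G\|_{C^{q^2}(B^q)}$, and its value at $\bz$ is $G(\bz)$.
\end{pf}

\subsection{Separating contexts}

Adding a constant to the cost does not affect the decision. The first-order changes of the cost that are available to the context therefore form the space
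\[
\F_{\theta,x}:=\operatorname{span}\{1,\ \partial_{x_1}C(\cdot,\theta,x),\dots,\partial_{x_n}C(\cdot,\theta,x)\}\subset\EE .
\]
For a linear functional $\zeta$ on $\EE$ and $g\in\EE$, put $\zeta_g(f):=\zeta(gf)$. The \emph{rank} of $\zeta$ is the dimension of $\{\zeta_g:g\in\EE\}$, that is, the rank of the bilinear form $\zeta(gf)$. A combination of $q$ point evaluations has rank at most $q$. A directional derivative at an interior point has rank two, and may be thought of as two merged points.

\begin{definition}[Separation]\label{def:sep}
Let $\Sigma_k$ be the set of linear functionals on $\EE$ which either
\begin{itemize}
\item[(a)] are pointwise limits of sequences of linear combinations of $k+1$ point evaluations, or
\item[(b)] have rank at most $k$.
\end{itemize}
The context is \emph{$k$-separating} at $(\theta,x)$ if no nonzero $\zeta\in\Sigma_k$ vanishes on $\F_{\theta,x}$. It is \emph{$q$-interpolating} at $(\theta,x)$ if $\F_{\theta,x}+\J_\bz=\EE$ for all $\bz\in\Z^q$.
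\end{definition}

Separation implies that the vectors $\nabla_xC(z,\theta,x)$ at any $k+1$ distinct decisions are affinely independent. For $k=1$ this is the twist condition of optimal transport \cite{GM}. For general $k$ it is the regularity studied in approximation theory \cite{BRS,BJJM}. Our two definitions are real analogues of $k$-very ampleness and jet ampleness in algebraic geometry; see \cite{BS} for the former.

Put $|\zeta|^2:=\sum_{|\gamma|\le k}\zeta(z^\gamma)^2$. The next lemma is proved in Appendix \ref{sec:appendix}.

\begin{lemma}\label{lem:compact}
\begin{itemize}
\item[(i)] A functional of rank at most $q$ vanishes on $\J_\bz$ for some $\bz\in\Z^q$. Every $\zeta\in\Sigma_k$ has rank at most $k+1$, and $|\zeta|>0$ unless $\zeta=0$.
\item[(ii)] The set of $(\theta,x)$ at which the context is $k$-separating is open. On each compact subset of it there is a constant $c$ such that
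\begin{equation}\label{eq:unif}
|\zeta|^2\le c\Big(\zeta(1)^2+\sum_{i=1}^n\zeta\big(\partial_{x_i}C(\cdot,\theta,x)\big)^2\Big),\qquad\forall\zeta\in\Sigma_k .
\end{equation}
\end{itemize}
\end{lemma}

By (i), a $(k+1)$-interpolating context is $k$-separating. It is also $q$-interpolating for all $q\le k$.

\begin{example}\label{ex}
\begin{itemize}
\item[(i)] If $\Z$ is finite, then $k$-separation and $(k+1)$-interpolation both say that the context gradients of any $k+1$ or fewer distinct decisions are affinely independent.
\item[(ii)] If $\F_{\theta,x}\supset\PP_k$, the context is $(k+1)$-interpolating by \eqref{eq:kergin}.
\item[(iii)] If $m=1$, the context is $(k+1)$-interpolating whenever all Hermite interpolation problems with $k+1$ conditions are solvable by combinations of $1$ and the $\partial_{x_i}C$.
\end{itemize}
\end{example}

If $\Z$ has interior points, $(k+1)$-interpolation requires $n+1\ge\binom{m+k}{k}$. Separation is much weaker: by Theorem \ref{thm:count}, it holds generically with a number of context variables that is linear in $m$.

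\section{Smoothness of the Risk}\label{sec:main}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold and let the context be $k$-separating on $\Theta_0\times\X$. Let $\Theta'\subset\Theta_0$ be a closed ball.
\begin{itemize}
\item[(i)] For every $\theta\in\Theta_0$ and a.e.\ $x\in\X$, the lower-level problem has a unique solution $z(\theta,x)$.
\item[(ii)] The risk $V$ is $C^{k-1}$ on $\Theta_0$. There is a constant $c$, independent of $r$, such that $\|V\|_{C^{k-1}(\Theta')}\le c$ and
\[
\big|D^{k-1}V(\theta+h)-2D^{k-1}V(\theta)+D^{k-1}V(\theta-h)\big|\le c|h|\quad\text{whenever }\theta\pm h\in\Theta'.
\]
In particular, $V$ is locally $C^{k-1,\alpha}$ for every $\alpha<1$.
\item[(iii)] If the context is also $k$-interpolating on $\Theta_0\times\X$, then $D^{k-1}V$ is Lipschitz on $\Theta'$, with a constant independent of $r$.
\end{itemize}
Parts (ii) and (iii) remain true for $\theta\mapsto\int G(z(\theta,x),\theta,x)\,dx$, where $G$ is any smooth function that vanishes for $x\notin\X$.
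\end{theorem}

The risk corresponds to $G=\rho\ell$. We prove the estimates for randomized decisions, uniformly in the amount of randomization, and then pass to the limit.

\subsection{Integrals over ties}

We add auxiliary parameters $\tau=(\tau_\gamma)_{|\gamma|<k}$ and write $t=(\theta,\tau)\in\R^N$ and $w=(x,t)$. Put
\[
H(z,w):=C(z,\theta,x)+\sum_{|\gamma|<k}\tau_\gamma z^\gamma .
\]
For $1\le l\le n+N$ let $\partial_l=\partial/\partial w_l$ and $\phi_l=\partial_lH$. We also set $\phi_0=1$ and $\partial_0=0$. Thus $\phi_0,\dots,\phi_n$ span $\F_{\theta,x}$, and the span of all the $\phi_l$ contains $\PP_{k-1}$. For a tuple $\bl$ of indices, $[\phi_\bl]$ is the determinant of the corresponding functions.

Given $\beta>0$ and a probability measure $\nu$ on $\Z$, let $\pi_w$ be the probability measure proportional to $e^{-\beta H(z,w)}\nu(dz)$. Angle brackets denote expectation over independent samples $z_0,z_1,\dots$ from $\pi_w$. \emph{All constants in this section are independent of $\beta$ and $\nu$.}

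Fix a smooth function $\chi(t)$ with compact support in $\{\theta\in\Theta_0\}$ and equal to $1$ near $\Theta'\times\{0\}$. Let $\K=\X\times\operatorname{supp}\chi$. An \emph{amplitude of level $q$} is a function
\[
A(\bz,w)=\sum_\alpha G_\alpha(\bz,w)\,[\alpha](\bz),\qquad \bz=(z_1,\dots,z_q),
\]
where the $G_\alpha$ are smooth and vanish for $w\notin\K$. A family of amplitudes is \emph{bounded} if the coefficients can be chosen so that their derivatives of each order are uniformly bounded on $B^q\times\K$. We define a smooth, compactly supported function on $\R^N$ by
\[
I_q(A)(t):=\beta^{q-1}\int\langle A(\cdot,x,t)\rangle\,dx .
\]
For large $\beta$, one may think of $I_q(A)$ as an integral over the contexts at which $q$ decisions are tied.

\begin{lemma}\label{lem:base}
For $q\le k+1$, the norm $\|I_q(A)\|_\infty$ is bounded on every bounded family of amplitudes.
\end{lemma}

\begin{pf}
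The samples are exchangeable and $[\alpha]$ is alternating. Hence $G_\alpha$ may be replaced by its alternating part inside the brackets, and Lemma \ref{lem:alt}(ii) gives $|\langle A\rangle|\le c\langle\sum_\alpha[\alpha]^2\rangle$.

Let $w\in\K$ and $\bz\in\Z^q$. Applied to all $\zeta=\sum_j\lambda_j\delta_{z_j}$, inequality \eqref{eq:unif} says that
\[
\Big(\sum_{|\gamma|\le k}z_i^\gamma z_j^\gamma\Big)_{i,j\le q}\preceq c\,\Big(\sum_{l=0}^n\phi_l(z_i)\phi_l(z_j)\Big)_{i,j\le q}.
\]
Taking determinants and using the Cauchy--Binet formula, we obtain $\sum_\alpha[\alpha]^2\le c\sum_\bn[\phi_\bn]^2$, where $\bn$ runs over the $q$-element subsets of $\{0,\dots,n\}$. It suffices to keep the subsets containing $0$. Indeed, if $0\notin\bn$, expanding the vanishing determinant $[1,\phi_\bn](z_1,\bz)$ along its first column writes $[\phi_\bn]$ as a bounded combination of such terms.

For $0\in\bn$, Andr\'eief's identity gives
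\[
\langle[\phi_\bn]^2\rangle=q!\det\big(\langle\phi_l\phi_{l'}\rangle\big)_{l,l'\in\bn}=q!\det\big(\cov(\phi_l,\phi_{l'})\big)_{l,l'\in\bn\setminus\{0\}} .
\]
The last determinant is a principal minor of order $q-1$ of the covariance matrix $Q$ of $\nabla_xC$ under $\pi_w$. Since $\det(\mathrm{Id}+\beta Q)$ is the sum of all principal minors of $\beta Q$,
\begin{equation}\label{eq:det}
\beta^{q-1}|\langle A\rangle|\le c\det(\mathrm{Id}+\beta Q)\quad\text{on }\K .
\end{equation}

Fix $t\in\operatorname{supp}\chi$ and a ball $B'\supset\X$. Let $c_1$ bound $|\nabla_xC|$ and $\|\nabla^2_{xx}C\|$ for $z\in\Z$, $x\in B'$ and all such $t$. The map $T(x)=(1+c_1)x-\langle\nabla_xC\rangle$ has Jacobian matrix
\[
(1+c_1)\mathrm{Id}-\langle\nabla_{xx}^2C\rangle+\beta Q\succeq\mathrm{Id}+\beta Q .
\]
So $T$ is strictly monotone, hence injective, on $B'$. By a change of variables, $\int_{B'}\det(\mathrm{Id}+\beta Q)\,dx$ is at most the volume of $T(B')$. This set lies in a fixed ball, and \eqref{eq:det} finishes the proof.
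\end{pf}

Next we relate consecutive levels. For $\bl=(l_0,\dots,l_q)\in\{0,\dots,n+N\}^{q+1}$, let $\bl^i$ be the tuple with $l_i$ removed, and define
\[
W_\bl^l(\bz,w):=\sum_{i:\ l_i=l}(-1)^i[\phi_{\bl^i}](\bz),\qquad 0\le l\le n+N .
\]

\begin{lemma}\label{lem:div}
Let $G(\bz,w)$ be smooth and vanish for $w\notin\K$. Then
\begin{equation}\label{eq:div}
\sum_{l>n}\partial_l\,I_q(GW_\bl^l)=I_q(A')+I_{q+1}(A''),
\end{equation}
where $A'=\sum_l\partial_l(GW^l_\bl)$ and $A''=q\,G(\bz,w)[\phi_\bl](z_0,\bz)$. These are amplitudes of levels $q$ and $q+1$. They form bounded families when the derivatives of $G$ of each order are uniformly bounded on $B^q\times\K$.
\end{lemma}

\begin{pf}
For a smooth function $K(\bz,w)$, differentiation of $\pi_w$ gives
\[
\partial_l\langle K\rangle=\langle\partial_lK\rangle+\beta\Big\langle K(\bz,w)\sum_{j=1}^q\big(\phi_l(z_0)-\phi_l(z_j)\big)\Big\rangle .
\]
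This is also true for $l=0$, where all terms vanish. Take $K=GW^l_\bl$ and sum over $l$. By Laplace expansion, $\sum_lW_\bl^l\,\phi_l(z)=[\phi_\bl](z,\bz)$, which vanishes at $z=z_1,\dots,z_q$. Therefore
\[
\sum_l\partial_l\langle GW_\bl^l\rangle=\langle A'\rangle+\beta\langle A''\rangle .
\]
Multiply by $\beta^{q-1}$ and integrate in $x$. The terms on the left with $l\le n$ integrate to zero, which proves \eqref{eq:div}. The remaining assertions follow from Lemma \ref{lem:alt}(i).
\end{pf}

\subsection{Ellipticity}

The left side of \eqref{eq:div} is a divergence in $t$. Its symbol at a frequency $\eta=(\eta_l)_{l>n}\in\R^N$ is
\[
S_\bl(\bz,w,\eta):=\sum_{l>n}\eta_lW^l_\bl(\bz,w).
\]
The key fact is that these symbols generate all amplitudes at every nonzero frequency.

\begin{lemma}\label{lem:ell}
Let $q\le k$.
\begin{itemize}
\item[(i)] There are smooth functions $b_{\alpha\bl}(\bz,w,\eta)$ such that $[\alpha]=\sum_\bl b_{\alpha\bl}S_\bl$ for $\bz\in\Z^q$, $w\in\K$ and $1/4\le|\eta|\le4$.
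\item[(ii)] If the context is $k$-interpolating on $\Theta_0\times\X$, there are smooth functions $b_{\alpha\bn}(\bz,w)$, indexed by $\bn\in\{0,\dots,n\}^q$, such that $[\alpha]=\sum_\bn b_{\alpha\bn}[\phi_\bn]$ on $\Z^q\times\K$.
\end{itemize}
\end{lemma}

\begin{pf}
Part (i). By a partition of unity, it suffices to find the coefficients near a given point $\bar\omega=(\bar\bz,\bar w,\bar\eta)$. Let $\mathcal O$ be the ring of germs at $\bar\omega$ of smooth functions of $\omega=(\bz,w,\eta)$, restricted to $\bz\in\Z^q$. It is a local ring, and its maximal ideal $\mathfrak M$ consists of the germs vanishing at $\bar\omega$. Let $J$ and $J'$ be the ideals generated by the $[\alpha]$ and by the $S_\bl$, respectively. Lemma \ref{lem:alt}(i) gives $J'\subset J$.

Suppose that $J'\ne J$. Since $J$ is finitely generated, Nakayama's lemma gives $J'+\mathfrak MJ\ne J$. Choose a nonzero real linear functional $\Lambda$ on $J$ that vanishes on $J'+\mathfrak MJ$. Then $\Lambda(aK)=a(\bar\omega)\Lambda(K)$ for $a\in\mathcal O$ and $K\in J$. Hence
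\[
\Omega(f_1,\dots,f_q):=\Lambda([f_1,\dots,f_q])
\]
is a nonzero alternating $q$-linear form on $\EE$. If the $f_i$ also depend smoothly on $\omega$, then
\begin{equation}\label{eq:freeze}
\Lambda\big([f_1(\cdot,\omega),\dots,f_q(\cdot,\omega)]\big)=\Omega\big(f_1(\cdot,\bar\omega),\dots,f_q(\cdot,\bar\omega)\big),
\end{equation}
because by Lemma \ref{lem:alt}(i) both sides equal $\sum_\alpha a_\alpha(\bar\bz,\bar\omega)\Lambda([\alpha])$. We record three properties of $\Omega$.

First, $\Omega$ vanishes when one argument lies in $\J_{\bar\bz}$. To see this, apply \eqref{eq:freeze} with $f_1(z,\omega)=g(z)\prod_j(z-z_j)_{i_j}$, for which the first row of the determinant is zero.

Second, for $g\in\EE$ and an alternating form $\Xi$, let $(\mathcal D_g\Xi)(f_1,f_2,\dots):=\sum_i\Xi(\dots,gf_i,\dots)$. The identity $\sum_i[\dots,gf_i,\dots]=\big(\sum_jg(z_j)\big)[f_1,\dots,f_q]$ shows that
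\begin{equation}\label{eq:eigen}
\mathcal D_g\Omega=\Big(\sum_jg(\bar z_j)\Big)\Omega .
\end{equation}

Third, let $\bar\xi=(0,\bar\eta)\in\R^{1+n}\times\R^N$, write $\phi_e=\sum_le_l\phi_l(\cdot,\bar w)$, and put $\mathcal H=\{\phi_e:e\perp\bar\xi\}$. By \eqref{eq:freeze} and multilinearity, the equations $\Lambda(S_\bl)=0$ give
\[
\sum_{i=0}^q(-1)^i(\bar\xi^\top e^i)\,\Omega(\phi_{e^0},\dots,\phi_{e^{i-1}},\phi_{e^{i+1}},\dots,\phi_{e^q})=0
\]
for all vectors $e^0,\dots,e^q$. Taking $e^0=\bar\xi$ and the others orthogonal to $\bar\xi$, we see that $\Omega$ vanishes when all its arguments lie in $\mathcal H$.

Thus $\Omega$ restricts to zero on $\mathcal H+\J_{\bar\bz}$, which must be a proper subspace of $\EE$. Its codimension is at most one, by \eqref{eq:kergin} and because the span of the $\phi_l$ contains $\PP_{q-1}$. So it is the kernel of a nonzero functional $\zeta$, and $\zeta\wedge\Omega=0$. The operator $\mathcal D_g$ is a derivation of the wedge product and $\mathcal D_g\zeta=\zeta_g$. Together with \eqref{eq:eigen}, this yields
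\[
\zeta_g\wedge\Omega=0,\qquad\forall g\in\EE .
\]
Choose $f_1,\dots,f_q$ with $\Omega(f_1,\dots,f_q)\neq0$. Evaluating $\zeta_g\wedge\Omega$ at $(f,f_1,\dots,f_q)$ shows that $\zeta_g=0$ whenever $\zeta_g(f_1)=\dots=\zeta_g(f_q)=0$. Hence $\zeta$ has rank at most $q\le k$. But $\zeta$ vanishes on $\mathcal H\supset\F_{\bar\theta,\bar x}$, which contradicts separation.

Part (ii). Repeat the argument with $J'$ generated by the $[\phi_\bn]$. Now $\Omega$ restricts to zero on $\F_{\bar\theta,\bar x}+\J_{\bar\bz}=\EE$, which is impossible.
\end{pf}

\subsection{Gain of derivatives}

\begin{proposition}\label{prop:gain}
Let $q\ge1$ and $s\ge0$ be integers with $q+s\le k+1$. Then $\|I_q(A)\|_s$ is bounded on every bounded family of amplitudes. If the context is $k$-interpolating on $\Theta_0\times\X$, so is $\|I_q(A)\|_{C^s}$.
\end{proposition}

\begin{pf}
We use induction on $s$. Lemma \ref{lem:base} is the case $s=0$. Assume the assertion for $s$, and let $q+s\le k$, so that it is available at levels $q$ and $q+1$. Let $A=\sum_\alpha G_\alpha[\alpha]$ range over a bounded family and put $u=I_q(A)$.

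For $1/4<|\eta|<4$, define
\[
G^\eta_\bl=\sum_\alpha b_{\alpha\bl}(\cdot,\eta)G_\alpha,\qquad
U^\eta=\Big(\sum_\bl I_q(G^\eta_\bl W^l_\bl)\Big)_{l>n},\qquad
R^\eta=\operatorname{div}_tU^\eta .
\]
Lemma \ref{lem:ell}(i) gives $\eta^\top U^\eta=u$. By Lemma \ref{lem:div}, $R^\eta$ and each of its derivatives in $\eta$ have the form $I_q(A')+I_{q+1}(A'')$ with $A'$ and $A''$ in bounded families. By the induction hypothesis they are bounded in the norm $\|\cdot\|_s$. Integration by parts then shows that the functions
\[
\widetilde R_a:=(2\pi)^{-N}\int e^{-\mathrm{i}a^\top\eta}\,\psi(\eta)R^\eta\,d\eta,\qquad a\in\R^N,
\]
satisfy $\|\widetilde R_a\|_s\le c(1+|a|)^{-N-1}$. By Fourier inversion, $\psi(\eta)R^\eta=\int e^{\mathrm{i}a^\top\eta}\widetilde R_a\,da$.

Now take Fourier transforms in $t$. We have $\widehat{R^\eta}(\xi)=\mathrm{i}\,\xi^\top\widehat{U^\eta}(\xi)$, and at $\eta=2^{-j}\xi$ this equals $\mathrm{i}2^j\widehat u(\xi)$. Hence, for $j\ge1$,
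\[
\psi(2^{-j}\xi)\,\widehat u(\xi)=-\mathrm{i}2^{-j}\int e^{\mathrm{i}2^{-j}a^\top\xi}\,\widehat{\widetilde R_a}(\xi)\,da,
\quad\text{that is,}\quad
P_ju=-\mathrm{i}2^{-j}\int\widetilde R_a(\cdot+2^{-j}a)\,da .
\]
Apply $P_{j-1}+P_j+P_{j+1}$, which leaves $P_ju$ unchanged. This gives
\[
\|P_ju\|_\infty\le c\,2^{-j}2^{-js}\int\|\widetilde R_a\|_s\,da\le c\,2^{-j(s+1)} .
\]
Since $\|P_0u\|_\infty\le\|u\|_s$, the norm $\|u\|_{s+1}$ is bounded.

In the interpolating case, Lemma \ref{lem:ell}(ii) gives $A=\sum_\bn G_\bn[\phi_\bn]$ for $\bz\in\Z^q$. Fix $l>n$ and take $\bl=(l,\bn)$. Then $W^l_\bl=[\phi_\bn]$, and the other components of $W_\bl$ with index greater than $n$ vanish. Summing \eqref{eq:div} over $\bn$ gives $\partial_lu=I_q(A')+I_{q+1}(A'')$ with $A'$ and $A''$ in bounded families. The induction therefore works for the $C^s$ norms.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:main}]
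Part (i). The optimal value $\CC^*(\theta,x)=\min_\Z\CC(\cdot,\theta,x)$ is attained and is locally Lipschitz in $x$. It is thus differentiable at a.e.\ $x$, and there every minimizer $z$ satisfies $\nabla_xC(z,\theta,x)=\nabla_x\CC^*(\theta,x)$. Since $\delta_z-\delta_{z'}\in\Sigma_k$, separation forces the minimizer to be unique.

Parts (ii) and (iii). Choose points $z^1,z^2,\dots$ such that the pairs $(z^i,r(z^i))$ are dense in the graph of $r$ over its domain. Let $\nu_\beta$ be the probability measure proportional to $\sum_i2^{-i}e^{-\beta r(z^i)}\delta_{z^i}$, and take $\tau=0$. Suppose that the minimizer at $(\theta,x)$ is unique, and let $E\subset\Z$ be a closed set that does not contain it. By lower semicontinuity, $\CC\ge\CC^*+2\epsilon$ on $E$ for some $\epsilon>0$. Some $z^i$ has $\CC\le\CC^*+\epsilon$, so $\pi_w(E)\le2^ie^{-\beta\epsilon}$. Thus $\pi_w$ converges weakly to $\delta_{z(\theta,x)}$ as $\beta\to\infty$.

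The function $\chi G$ is an amplitude of level one. By dominated convergence,
\[
V^\beta(\theta):=I_1(\chi G)(\theta,0)\longrightarrow\int G(z(\theta,x),\theta,x)\,dx
\]
for every $\theta$ near $\Theta'$. Proposition \ref{prop:gain} with $q=1$ and $s=k$ bounds the Zygmund norm of $I_1(\chi G)$, and in case (iii) its $C^k$ norm, independently of $\beta$ and $r$. These bounds pass to the restriction to $\tau=0$. By the Arzel\`a--Ascoli theorem, the convergence holds in $C^{k-1}$, and the limit satisfies the stated inequalities.
\end{pf}

We do not know whether the conclusion of (iii) holds under separation alone.

\section{Sharpness and the Dimension of the Context}\label{sec:sharp}

In this section the context enters linearly:
\begin{equation}\label{eq:lin}
\CC(z,\theta,x)=r(z)+g(z,\theta)+x^\top p(z),\qquad p:\R^m\to\R^n\text{ smooth}.
\end{equation}
Separation is then a property of the features $p$ alone. This model also describes a deterministic bilevel program whose lower-level cost is perturbed by a random combination of the features. We call $p$ \emph{$k$-degenerate} if some $k+1$ or fewer distinct points of $\Z$ have affinely dependent images under $p$.

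\begin{theorem}\label{thm:sharp}
\begin{itemize}
\item[(i)] If $p$ is $k$-degenerate, there are $r$ and polynomials $g$ and $\ell$ such that $V$ is not $C^{k-1}$, whatever the distribution of $X$.
\item[(ii)] If a nonzero functional of type (a) in Definition \ref{def:sep} annihilates $1$ and $p$, then $p$ becomes $k$-degenerate after adding a suitable, arbitrarily small element of $\PP_k^n$.
\end{itemize}
\end{theorem}

\begin{pf}
Part (i). After decreasing $k$ if necessary, we have distinct points $z_0,\dots,z_k$ and nonzero numbers $\lambda_i$ with $\sum_i\lambda_i=0$ and $\sum_i\lambda_ip(z_i)=0$. Let $r$ be zero at these points and $+\infty$ elsewhere. Choose polynomials $e_i$ with $e_i(z_i)=1$ and $e_i(z_j)=0$ for $j\ne i$. Put $g=\sum_{i=1}^k\theta_ie_i$ and $\ell=-e_0$. The decision $z_0$ is optimal exactly when
\[
T_i:=X^\top(p(z_0)-p(z_i))\le\theta_i,\qquad i=1,\dots,k .
\]
Hence $-V$ is the distribution function of $T$, and the distributional derivative $-\partial_{\theta_1}\cdots\partial_{\theta_k}V$ is the law of $T$. This law is carried by the hyperplane $\sum_{i\ge1}\lambda_i\theta_i=0$. If $V$ were $C^{k-1}$, then $U=\partial_{\theta_1}\cdots\partial_{\theta_{k-1}}V$ would be continuous, with $\partial_{\theta_k}U=0$ off the hyperplane. Each line in the direction of $\theta_k$ meets the hyperplane once, so $U$ would be constant on these lines. The law of $T$ would then be zero, which is absurd.

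Part (ii). Let $\zeta_j\to\zeta$ be combinations of $k+1$ evaluations. Subtracting $\zeta_j(1)$ from one coefficient, we may assume $\zeta_j(1)=0$. By Lemma \ref{lem:compact}(i), $\zeta(f)\ne0$ for some $f\in\PP_k$. For large $j$, the nonzero functional $\zeta_j$ annihilates $1$ and $p-f\,\zeta_j(p)/\zeta_j(f)$, and $\zeta_j(p)/\zeta_j(f)\to0$.
\end{pf}

For finite $\Z$, Theorems \ref{thm:main} and \ref{thm:sharp} show that three properties are equivalent: $p$ is $k$-separating, all instances of \eqref{eq:lin} have $C^{k-1}$ risk, and all have locally $C^{k-1,1}$ risk. This parallels the smoothness of multivariate B-splines with knots in general position \cite{Micchelli}. For general $\Z$, part (a) of the definition is necessary for $C^{k-1}$ smoothness that is stable under small changes of $p$. We do not prove that part (b) is necessary. In the exact range of the next theorem, it costs no additional context variables.

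\begin{theorem}\label{thm:count}
Let $n_k:=(k+1)(m+1)-1$ and $D\ge k$.
\begin{itemize}
\item[(i)] If $n\ge n_k+k^3/2$, then Lebesgue almost every $p\in\PP_D^n$ is $k$-separating. If $k\le13$, $m\le3$ or $m\ge k^3/2$, then $n\ge n_k$ suffices.
\item[(ii)] If $\Z$ has interior points, $n<n_k$ and $D\ge2k+1$, then all $p$ in some nonempty open subset of $\PP_D^n$ are $k$-degenerate.
\item[(iii)] If $\Z$ has interior points and $n+1<\lfloor(k+1)/2\rfloor(m+1)$, then every $p$ is $k$-degenerate.
\end{itemize}
\end{theorem}

\begin{pf}
Part (i). By Lemma \ref{lem:compact}(i), a nonzero $\zeta\in\Sigma_k$ has a nonzero restriction to $\PP_D$. We show that the restrictions with $\zeta(1)=0$ lie in a semialgebraic cone of dimension at most $n$. This suffices, because the pairs $(\zeta,p)$ with $\zeta$ a unit vector in that cone and $\zeta(p)=0$ then form a semialgebraic set of dimension at most $n-1+n(\dim\PP_D-1)<\dim\PP_D^n$.

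Let $\mathcal S$ be the complex Zariski closure of the combinations of $k+1$ evaluations at points of $\mathbb C^m$. It is an irreducible cone of dimension at most $(k+1)(m+1)$, and $\zeta(1)$ does not vanish identically on it. Its real points with $\zeta(1)=0$ therefore form a cone of dimension at most $n_k$. This covers type (a).

Let $\zeta$ have rank $q\le k$. The set $\mathcal I=\{f:\zeta_f=0\}$ is an ideal of codimension $q$ on which $\zeta$ vanishes. Choose a basis of the algebra $\EE/\mathcal I$ that begins with $1$. The restriction of $\zeta$ to $\PP_D$ is a polynomial function of the $q^2(q-1)/2$ structure constants, the $qm$ coordinates of the classes of the coordinate functions, and the $q-1$ values of $\zeta$ on the remaining basis vectors. So type (b) lies in a semialgebraic cone of dimension at most $km+k^3/2+k-1$. This is at most $n_k+k^3/2$, and at most $n_k$ if $m\ge k^3/2$.

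For the other two cases, note that $\EE/\mathcal I$ is a quotient of $\R[z]$ (see Appendix \ref{sec:appendix}). It is Gorenstein, because the form $\zeta(ff')$ is nondegenerate on it. A Gorenstein subscheme of $\mathbb C^m$ of length $q$ is a flat limit of sets of $q$ distinct points if $q\le13$ \cite{CJN} or if $m\le3$ (see \cite{BB}). Polynomials of degree $D\ge q-1$ map onto every quotient of length $q$. Hence the spans of the $q$ evaluations converge to the complexified dual of $\EE/\mathcal I$, and $\zeta\in\mathcal S$.

Part (ii). Consider $\Psi(\lambda,\bz)=\sum_{i=0}^k\lambda_ip(z_i)$, where $\lambda_0=1$, $\sum_i\lambda_i=0$, and the $z_i$ are distinct interior points. The domain has dimension $k-1+(k+1)m=n_k-1\ge n$. Fix a point of it with $\lambda_1=\dots=\lambda_k=-1/k$. By \eqref{eq:kergin} with doubled nodes, the values and gradients of $p$ at the $z_i$ can be prescribed freely. Choose the gradients and $p(z_1),\dots,p(z_k)$ so that $D\Psi$ is onto, and then $p(z_0)$ so that $\Psi=0$. By the implicit function theorem, $\Psi$ has a zero for all nearby $p$.

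Part (iii). This is the argument of \cite{BRS}. Take $j=\lfloor(k+1)/2\rfloor$ disjoint open balls $B_i\subset\Z$. By invariance of domain, the map $(\lambda,\bz)\mapsto\sum_i\lambda_i(1,p(z_i))$ from $(0,\infty)^j\times\prod_iB_i$ to $\R^{n+1}$ is not injective. Two points with the same image give an affine dependence among at most $2j$ decisions.
\end{pf}

\section{Optimality Conditions without Calmness}\label{sec:opt}

Partial calmness asks a value-function penalty to be exact for a finite penalty parameter. Under separation, exactness is not needed, because the derivatives of the penalized risk converge. For $\mu>0$ let
\[
V_\mu(\theta):=\E\Big[\min_{z\in\Z}\big\{\ell(z,\theta,X)+\mu\big(\CC(z,\theta,X)-\CC^*(\theta,X)\big)\big\}\Big].
\]
We write $z_\mu$ for a minimizer inside the expectation and $z^*=z(\theta,X)$. The tangent and normal cones of $\Theta$ are $T_\Theta$ and $\mathcal N_\Theta$.

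\begin{theorem}\label{thm:opt}
Let Assumption \ref{ass} hold, let $\Theta$ be closed and convex, and let $\bar\theta\in\Theta$. Suppose that the context is $k$-separating on $\{\bar\theta\}\times\X$ with $k\ge2$.
\begin{itemize}
\item[(i)] Uniformly near $\bar\theta$, we have $D^jV_\mu-D^jV=O(\mu^{-1})$ for $j\le k-2$, and $D^{k-1}V_\mu-D^{k-1}V=O(\mu^{-1}\log\mu)$, as $\mu\to\infty$.
\item[(ii)] The limit
\[
\bar g=\lim_{\mu\to\infty}\E\Big[\nabla_\theta\ell(z_\mu,\bar\theta,X)+\mu\big(\nabla_\theta C(z_\mu,\bar\theta,X)-\nabla_\theta C(z^*,\bar\theta,X)\big)\Big]
\]
exists. If $\bar\theta$ is a local minimizer of $V$ on $\Theta$, then $0\in\bar g+\mathcal N_\Theta(\bar\theta)$.
\item[(iii)] Let $k\ge3$, let $\Theta$ be polyhedral and let $0\in\bar g+\mathcal N_\Theta(\bar\theta)$. Put $\bar H=\lim_{\mu\to\infty}\nabla^2V_\mu(\bar\theta)$. If $\bar\theta$ is a local minimizer, then $d^\top\bar Hd\ge0$ for all $d\in T_\Theta(\bar\theta)\cap\bar g^\perp$. The inequality is strict for all such $d\neq0$ if and only if $V(\theta)\ge V(\bar\theta)+c|\theta-\bar\theta|^2$ for some $c>0$ and all $\theta\in\Theta$ near $\bar\theta$.
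\end{itemize}
\end{theorem}

\begin{pf}
Regard $(\theta,s)$ as the parameter of the cost $\CC+s\ell$. By Lemma \ref{lem:compact}(ii) and compactness of $\X$, the context is $k$-separating for all $(\theta,s)$ near $(\bar\theta,0)$ and all $x\in\X$. So the minimizer $z^s$ is almost surely unique. By Danskin's theorem and dominated convergence, $\Phi(\theta,s)=\E[\min_\Z(\CC+s\ell)]$ has the partial derivatives
\begin{equation}\label{eq:danskin}
\partial_s\Phi=\E[\ell(z^s,\theta,X)],\qquad\nabla_\theta\Phi=\E[\nabla_\theta(C+s\ell)(z^s,\theta,X)] .
\end{equation}
By Theorem \ref{thm:main}, both are locally in the Zygmund class of order $k$. Now $V=\partial_s\Phi(\cdot,0)$ and
\[
V_\mu(\theta)=\mu\big(\Phi(\theta,1/\mu)-\Phi(\theta,0)\big)=\int_0^1\partial_s\Phi(\theta,\sigma/\mu)\,d\sigma .
\]
This proves (i). By \eqref{eq:danskin}, the expectation in (ii) is $\nabla V_\mu(\bar\theta)$, so $\bar g=\nabla V(\bar\theta)$. If $k\ge3$, then $V$ is $C^2$ near $\bar\theta$ and $\bar H=\nabla^2V(\bar\theta)$. The remaining assertions are the classical conditions for smooth minimization over a convex or polyhedral set \cite[Chapter 3]{BoSh}.
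\end{pf}

The Hessian also has an explicit expression. Let dots denote derivatives in $\theta$ along $d$, and let brackets refer to the measures in the proof of Theorem \ref{thm:main}. For $k\ge3$ we have $V^\beta\to V$ in $C^2$, so
\[
d^\top\bar Hd=\lim_{\beta\to\infty}\E\Big[\langle\ddot\ell\rangle-2\beta\cov(\dot\ell,\dot C)-\beta\cov(\ell,\ddot C)+\beta^2\big\langle(\ell-\langle\ell\rangle)(\dot C-\langle\dot C\rangle)^2\big\rangle\Big].
\]

Higher smoothness also makes the first-order condition easier to check from data. We use finite differences in the penalty parameter, as was done for linear costs in \cite{MHK,HG} and at higher order for strongly convex lower levels in \cite{Chen}. Let $\omega_0,\dots,\omega_k$ satisfy $\sum_i\omega_iP(i)=P'(0)$ for all univariate polynomials $P$ of degree at most $k$. For one observation $(X,Y)$ and $s>0$, put
\[
\widehat g=\frac1s\sum_{i=0}^k\omega_i\,\nabla_\theta(C+isL)\big|_{z=z^{is}},\qquad z^{is}\in\argmin_\Z(\CC+isL).
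\]

\begin{corollary}\label{cor:est}
Let Assumption \ref{ass} hold, let $\Theta$ be compact, and let the context be $k$-separating on $\Theta\times\X$ with $k\ge2$. Suppose that $L$ is smooth and that $(X,Y)$ has law $\varrho(x,y)\,dx\,\lambda(dy)$, where $\lambda$ is a finite measure and $\varrho$ is smooth with support in a compact set $\X\times\mathcal Y$. Then, uniformly in $\theta\in\Theta$ and small $s$,
\[
|\E\widehat g-\nabla V(\theta)|\le cs^{k-1},\qquad\E|\widehat g|^2\le c/s .
\]
With $s=M^{-1/(2k-1)}$, the average over $M$ independent observations has root mean square error $O(M^{-(k-1)/(2k-1)})$.
\end{corollary}

\begin{pf}
Define $\Phi$ as above with $L$ in place of $\ell$. Apply Theorem \ref{thm:main} with parameter $(\theta,s,y)$ near $\Theta\times\{0\}\times\mathcal Y$, and integrate in $y$. This shows that the gradient of $\Phi$ is in the Zygmund class of order $k$. In particular $\Phi$ is $C^2$, and $\Gamma(s):=\nabla_\theta\Phi(\theta,s)$ satisfies $\Gamma'(0)=\nabla V(\theta)$ and $\E\widehat g=s^{-1}\sum_i\omega_i\Gamma(is)$. After a cutoff, split $\Gamma=\Gamma_1+\Gamma_2$ into dyadic frequencies below and above $1/s$. Then $|\Gamma_1^{(k+1)}|\le c/s$, $|\Gamma_2|\le cs^k$ and $|\Gamma_2'|\le cs^{k-1}$. Taylor's formula for $\Gamma_1$ gives the bound on the bias.

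Since $\sum_i\omega_i=0$, we have $|\widehat g|\le c+cs^{-1}\sum_i|z^{is}-z^0|$. It remains to show that $\E|z^s-z^0|^2\le cs$. Fix $y$ and let $u(x)=\min_\Z(\CC+sL)-\min_\Z\CC$. Applying \eqref{eq:unif} to $\delta_{z^s}-\delta_{z^0}$ gives $|z^s-z^0|\le c(|\nabla u|+s)$ for a.e.\ $x\in\X$. On a fixed large ball, $|u|\le cs$, and $u$ is a difference of two functions that are uniformly Lipschitz and semiconcave. For a cutoff $\kappa\ge0$ equal to $1$ on $\X$, the measure $\operatorname{div}(\kappa\nabla u)$ therefore has bounded total variation. Integration by parts gives $\int\kappa|\nabla u|^2\,dx\le cs$. The last assertion follows because the mean square error is at most $c(s^{2k-2}+1/(Ms))$.
\end{pf}

\section{Applications}\label{sec:app}

We return to the two decision problems considered in \cite{TX}, now with an arbitrary lower semicontinuous term $r$. In both, $\ell$ and $\rho$ are assumed to satisfy Assumption \ref{ass}.

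\subsection{Portfolio selection with predicted higher moments}

Let $Y$ be the vector of returns of $m$ assets, and let
\[
c(z,y)=r(z)+\sum_{j=1}^4a_j(y^\top z)^j,\qquad a_j\neq0 .
\]
The term $r$ may encode cardinality limits, round lots and fixed transaction costs. Suppose that the predicted moments of $Y$ of orders one to four are affine in $x$, with coefficients that are smooth in $\theta$. Then $C=g(z,\theta)+x^\top p_\theta(z)$. The slopes of the predicted moments correspond, by a linear bijection, to the tuples $p_\theta\in\PP_4^n$ without constant terms. Constant terms do not affect separation.

By Theorem \ref{thm:count}(i), almost every choice of slopes is $3$-separating once $n\ge4m+3$. Near any $\theta$ with such slopes, $V$ is $C^2$ for every $r$, and Theorem \ref{thm:opt} applies with $k=3$. For $50$ assets this takes $203$ context variables. Reproducing every change of the predicted moments by a change of context would take $\binom{54}{4}-1=316{,}250$.

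\subsection{The newsvendor with a Gaussian mixture predictor}

Let $\Z\subset\R$ be compact and $c(z,y)=r(z)+h(z-y)_++b(y-z)_+$ with $h,b>0$. Here $r$ may describe setup costs, batch sizes or quantity discounts. The predicted demand is a mixture of $K$ normal laws with weights $w_j(\theta,x)>0$, means $m_j(\theta,x)$ and a common standard deviation $\sigma(\theta)>0$, all of them smooth.

\begin{proposition}
Suppose that on $\Theta_0\times\X$ the means are distinct and the Jacobian of $x\mapsto(w_1,\dots,w_{K-1},m_1,\dots,m_K)$ has rank $2K-1$. Then $V$ is locally $C^{2K-2,1}$, with bounds independent of $r$.
\end{proposition}

\begin{pf}
By the rank condition, $\F_{\theta,x}$ consists of the functions $f=c_0+\delta C$, where $\delta$ is a variation of the weights and means. Let $F$ be the predicted distribution function. Then $f'=(h+b)\,\delta F$, and
\[
f''(z)=e^{-z^2/(2\sigma^2)}\sum_{j=1}^K(u_j+u_j'z)\,e^{m_jz/\sigma^2}
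\]
for some numbers $u_j,u_j'$, which are not all zero if the variation is nonzero. Such an exponential sum has at most $2K-1$ real zeros, counted with multiplicity. Since $f'$ tends to zero at both $\pm\infty$, Rolle's theorem shows that $f'$ has at most $2K-2$ zeros, and hence that $f$ has at most $2K-1$. This bound also holds for nonzero constants. As functions on $\R$, the $f$ thus form a space of dimension $2K$ in which every Hermite problem with $2K$ conditions is solvable. By Example \ref{ex}(iii), the context is $2K$-interpolating, and Theorem \ref{thm:main}(iii) applies with $k=2K-1$.
\end{pf}

Each additional mixture component thus adds two derivatives to the guarantee. With two components, the risk has a locally Lipschitz Hessian, even though the order quantity may be a discontinuous function of the context.

\begin{thebibliography}{99}\small

\bibitem{BS} M. Beltrametti and A. J. Sommese. Zero cycles and $k$th order embeddings of smooth projective surfaces. \emph{Symposia Mathematica} 32, 1991.

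\bibitem{Berthet} Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert and F. Bach. Learning with differentiable perturbed optimizers. \emph{NeurIPS}, 2020.

\bibitem{BLPV} J. Bolte, Q.-T. Le, E. Pauwels and S. Vaiter. Geometric and computational hardness of bilevel programming. Preprint, 2024.

\bibitem{BRS} V. G. Boltyanskii, S. S. Ryshkov and Yu. A. Shashkin. On $k$-regular imbeddings and their application to the theory of approximation of functions. \emph{Uspekhi Mat. Nauk} 15, 1960.

\bibitem{BoSh} J. F. Bonnans and A. Shapiro. \emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.

\bibitem{BB} W. Buczy\'nska and J. Buczy\'nski. Secant varieties to high degree Veronese reembeddings, catalecticant matrices and smoothable Gorenstein schemes. \emph{J. Algebraic Geom.} 23, 2014.

\bibitem{BJJM} J. Buczy\'nski, T. Januszkiewicz, J. Jelisiejew and M. Micha{\l}ek. Constructions of $k$-regular maps using finite local schemes. \emph{J. Eur. Math. Soc.} 21, 2019.

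\bibitem{CJN} G. Casnati, J. Jelisiejew and R. Notari. Irreducibility of the Gorenstein loci of Hilbert schemes via ray families. \emph{Algebra Number Theory} 9, 2015.

\bibitem{Chen} L. Chen et al. Faster gradient methods for highly-smooth stochastic bilevel optimization. Preprint, 2025.

\bibitem{CH} A. Colesanti and D. Hug. Hessian measures of semi-convex functions and applications to support measures of convex bodies. \emph{Manuscripta Math.} 101, 2000.

\bibitem{GM} W. Gangbo and R. J. McCann. The geometry of optimal transportation. \emph{Acta Math.} 177, 1996.

\bibitem{GLPS} F. Golse, P.-L. Lions, B. Perthame and R. Sentis. Regularity of the moments of the solution of a transport equation. \emph{J. Funct. Anal.} 76, 1988.

\bibitem{GKL} F. de Gournay, J. Kahn and L. Lebrat. Differentiation and regularity of semi-discrete optimal transport with respect to the parameters of the discrete measure. \emph{Numer. Math.} 141, 2019.

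\bibitem{Haiman} M. Haiman. Hilbert schemes, polygraphs and the Macdonald positivity conjecture. \emph{J. Amer. Math. Soc.} 14, 2001.

\bibitem{HG} M. Huang and V. Gupta. Decision-focused learning with directional gradients. \emph{NeurIPS}, 2024. arXiv:2402.03256.

\bibitem{JLBHZ} X. Jiang, J. Li, J. Bi, M. Hong and S. Zhang. A correspondence-driven approach for bilevel decision-making with nonconvex lower-level problems. arXiv:2509.01148.

\bibitem{Kergin} P. Kergin. A natural interpolation of $C^K$ functions. \emph{J. Approx. Theory} 29, 1980.

\bibitem{KTZLH} P. Khanduri, I. Tsaknakis, Y. Zhang, S. Liu and M. Hong. A doubly stochastically perturbed algorithm for linearly constrained bilevel optimization. arXiv:2504.04545.

\bibitem{KP} J. Kim and D. Pollard. Cube root asymptotics. \emph{Ann. Statist.} 18, 1990.

\bibitem{KMT} J. Kitagawa, Q. M\'erigot and B. Thibert. Convergence of a Newton algorithm for semi-discrete optimal transport. \emph{J. Eur. Math. Soc.} 21, 2019.

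\bibitem{MHK} D. McAllester, T. Hazan and J. Keshet. Direct loss minimization for structured prediction. \emph{NIPS}, 2010.

\bibitem{Micchelli} C. A. Micchelli. A constructive approach to Kergin interpolation in $\R^k$: multivariate B-splines and Lagrange interpolation. \emph{Rocky Mountain J. Math.} 10, 1980.

\bibitem{TX} Y. Tao and H. Xu. Necessary optimality conditions for integrated learning and optimization problem in contextual optimization. arXiv:2601.16581, 2026.

\bibitem{Triebel} H. Triebel. \emph{Theory of Function Spaces}. Birkh\"auser, 1983.

\bibitem{YZ} J. J. Ye and D. Zhu. New necessary optimality conditions for bilevel programs by combining the MPEC and value function approaches. \emph{SIAM J. Optim.} 20, 2010.

\end{thebibliography}

\appendix
\section{Appendix}\label{sec:appendix}

\begin{pf}[Proof of Lemma \ref{lem:compact}]
Part (i). If an ideal of $\EE$ has no common zero in $\Z$, then by compactness it contains a finite sum of squares that is positive on $\Z$, and this element is invertible in $\EE$. So the maximal ideals are $\mathfrak m_z=\{f:f(z)=0\}$ with $z\in\Z$.

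Let $\zeta$ have rank $q'\le q$. It vanishes on the ideal $\mathcal I=\{f:\zeta_f=0\}$, which has codimension $q'$. A composition series of the module $\EE/\mathcal I$ has $q'$ factors, each of the form $\EE/\mathfrak m_{z_j}$. Hence $\mathfrak m_{z_1}\cdots\mathfrak m_{z_{q'}}\subset\mathcal I$. Adding arbitrary nodes, we get $\J_\bz\subset\mathcal I$ for some $\bz\in\Z^q$. By \eqref{eq:kergin}, polynomials map onto $\EE/\mathcal I$, and $\zeta(f)=\zeta(\Pi_\bz f)$ for every smooth $f$.

Having rank at most $q$ means that all determinants $\det(\zeta(g_if_j))$ of order $q+1$ vanish. This property passes to pointwise limits, so every $\zeta\in\Sigma_k$ has rank at most $k+1$. It follows that
\begin{equation}\label{eq:equi}
|\zeta(f)|\le c\,|\zeta|\,\|f\|_{C^k(B)},\qquad\forall\zeta\in\Sigma_k ,
\end{equation}
and in particular $|\zeta|=0$ implies $\zeta=0$.

Part (ii). By \eqref{eq:equi}, the elements of $\Sigma_k$ with $|\zeta|\le2$ lie in a ball of the dual of the separable space $C^k(B)$. On this ball, pointwise convergence is compact and metrizable. Both types in Definition \ref{def:sep} are preserved under limits, type (a) by a diagonal argument. Hence $\Sigma^1_k=\{\zeta\in\Sigma_k:|\zeta|=1\}$ is compact.

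By \eqref{eq:equi}, the sum in parentheses in \eqref{eq:unif} is jointly continuous in $\zeta\in\Sigma_k^1$ and $(\theta,x)$. Its minimum over $\Sigma_k^1$ is therefore continuous in $(\theta,x)$. This minimum is positive exactly where the context is $k$-separating. Both assertions follow.
\end{pf}

\end{document}
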